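# No Burn-in Needed: A Short Proof of the AANG Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary objectives are often mixed into training when an end-task has little data. Dery et al. (2023) support this practice with a bound on the end-task generalization error of stochastic gradient descent (SGD). Their proof conditions on a burn-in period, solves a recursion for the conditional distance between two runs, and optimizes the length of the burn-in. We show that their main bound is the geometric mean of two one-line estimates, neither of which uses smoothness. The argument covers every value of the task dissimilarity $\Delta$, whereas the original derivation takes $\Delta$ to be large. A second short argument, also without a burn-in, proves both explicit stability bounds of their appendix with smaller constants.

## 1 Introduction

In auxiliary learning, a model is trained on extra objectives in order to do better on one end-task. The AANG method of Dery et al. (2023) generates and weights such objectives automatically. Its design is guided by their Theorem 4.1, which says that SGD with randomly sampled tasks satisfies

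$$
\epsilon_{\rm gen}\;\lessapprox\;\Delta^{\frac1{1+c\lambda^*\beta^*}}\Big(\frac{\gamma T}{N'}\Big)^{1-\frac1{1+c\lambda^*\beta^*}}. \tag{1}
$$

Section 3 recalls the notation. The sign $\lessapprox$ hides a factor depending on $c$, $L$ and $\lambda^*\beta^*$. They obtain (1) by simplifying an explicit stability bound, their Theorem E.5, in the regime $\Delta\gg2L$.

We prove both theorems from first principles. As usual, we compare two runs of SGD whose training sets differ in one example.

For (1), it is enough that the runs agree until this example is drawn, and that afterwards each step separates them by at most two step lengths. There is no recursion to solve.

The constants of Theorem E.5 do use smoothness. Here we charge the final distance between the runs to the individual draws of the replaced example. Since the loss lies in $[0,1]$, each charge can be capped at $1$. Summing the capped charges gives the bound directly, with no parameter to tune.

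## 2 Related Work

Generalization via uniform stability is due to Bousquet & Elisseeff (2002). The closest earlier argument is that of Hardt et al. (2016, Lemma 3.11 and Theorem 3.12), who introduced the burn-in method for nonconvex SGD. It is the simplest earlier route we know to bounds of this form. Kuzborskij & Lampert (2018) adapt it to data-dependent bounds, and Dery et al. (2023) adapt it to two tasks. From Hardt et al. we keep the coupling of the two runs and the two elementary estimates for a single step.

The time at which the replaced example is first drawn has been used in other ways. Bassily et al. (2020) sum the divergence from that time onward for nonsmooth convex losses, and gain a factor $T/n$ when there are fewer steps than examples. Our proof of (1) starts from the same observation. Zhang et al. (2022) combine conditional estimates for different hitting times to obtain other nonconvex bounds.

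Lemma A.1 is the exchange argument of Bousquet & Elisseeff, applied to a difference of two losses as in the supersample method of Steinke & Zakynthinou (2020). Expanding a linear recursion into products is the standard discrete Grönwall argument. What we add is the geometric-mean derivation of (1) and the use of capped charges in place of a burn-in.

## 3 End-task Generalization Under Dynamic Sampling

**Dynamic sampling:** The end-task loss $f_e(\cdot;z)$ and the auxiliary loss $f_a(\cdot;z)$ are differentiable, $L$-Lipschitz maps from $\mathbb R^d$ to $[0,1]$. The two tasks have independent i.i.d. samples of sizes $N_e$ and $N_a$. Start from a fixed $w_0$. Each step $t=1,\dots,T$ independently draws a task $j\in\{e,a\}$ with probability $\lambda_j$ and a uniform example $z$ from its sample, and sets

$$
w_t=w_{t-1}-\alpha_t\nabla f_j(w_{t-1};z),\qquad 0\le\alpha_t\le c/t .
$$

Write $N'=N_e+N_a$ and $\gamma=\lambda_eN'/N_e$. A given end-task example is then drawn with probability

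$$
p=\lambda_e/N_e=\gamma/N' .
$$

We take $p>0$, since otherwise the output ignores the end-task sample and all our bounds are trivial. When the losses are $\beta_e$- and $\beta_a$-smooth, we put $\beta^*=\min\{\beta_e,\beta_a\}$ and let $\lambda^*$ be the probability of a task attaining this minimum.

**Task similarity:** For all $w,z_a,z_e$, we have $\|\nabla f_a(w;z_a)-\nabla f_e(w;z_e)\|\le\Delta$.

This is Assumption A.1 of Dery et al., which they take from Liu et al. (2021). We state it for the sampled losses, to which their proof applies it. It holds automatically when $\Delta\ge2L$, so it is no restriction in the regime where they derive (1).

The generalization error $\epsilon_{\rm gen}$ and the uniform stability $\epsilon_{\rm stab}$ are defined in Appendix A.1.

**Theorem 3.1 (Generalization under dynamic sampling).** *For every $0<\theta<1$,*

$$
|\epsilon_{\rm gen}|\le\Big(\frac{2cL\Delta}{\theta}\Big)^{1-\theta}\Big(\frac{\gamma T}{N'}\Big)^{\theta}. \tag{2}
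$$

*The same bound holds for $\epsilon_{\rm stab}$ with $L$ in place of $\Delta$. In particular, $\theta=1-\frac1{1+c\lambda^*\beta^*}$ gives (1) for every $\Delta\ge0$.*

*Proof.* See Appendix A.3. ∎

The last choice needs $c\lambda^*\beta^*>0$. So does the original result, whose hidden constant contains $1/(c\lambda^*\beta^*)$. The explicit bounds of Theorem E.5 are proved in Appendix A.4.

Dery et al. draw two prescriptions from (1). Equation (2) makes both more precise:

- **(P1) Task similarity helps.** The bound tends to zero with $\Delta$. This does not follow from the original explicit bound, in which $\Delta$ appears only through $\Delta+2L$.
- **(P2) Auxiliary data acts through the sampling rate.** Since $\gamma/N'=\lambda_e/N_e$, enlarging $N_a$ changes the bound only if $\lambda_e$ is changed with it. Dery et al. also note the need for this adjustment.

## 4 Limitations and Conclusion

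Like the original theorems, ours hold in expectation, for step sizes at most $c/t$, with the auxiliary sample held fixed when an end-task example is replaced. They concern fixed sampling probabilities and do not analyze the learned weights of AANG. For small $\Delta$, per-example similarity is a strong assumption. Appendix B.2 shows that similarity of population gradients cannot replace it.

Within this setting, the main bound needs only a union bound and a limit on the length of a step. The explicit stability bounds need, in addition, a geometric series and one integral.

## A Proofs of the Generalization and Stability Bounds

### A.1 Definitions

Let $S=(z_1,\dots,z_{N_e})$ be the end-task sample and $z'$ a fresh example from the same distribution. The **generalization error** is

$$
\epsilon_{\rm gen}=\mathbb E\Big[\frac1{N_e}\sum_i f_e(w_T;z_i)-f_e(w_T;z')\Big].
$$

Given end-task samples $S,S'$ that differ in one position, run SGD on both with the same auxiliary sample and the same draws of tasks and indices. Call the iterates $w_t,w'_t$ and put $\delta_t=\|w_t-w'_t\|$. A step is a **hit** if it draws the differing position. Steps are hits independently with probability $p$. Let $\tau$ be the time of the first hit ($\infty$ if there is none), so that $\delta_t=0$ for $t<\tau$.

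The **uniform stability** and the **capped distance** are

$$
\epsilon_{\rm stab}=\sup\,\mathbb E\big[f_e(w_T;z)-f_e(w'_T;z)\big],\qquad \Phi(M)=\sup\,\mathbb E\min\{1,M\delta_T\}.
$$

Here the expectations are over the draws, and the suprema are over the samples and the test point $z$.

### A.2 From Distance to Generalization

**Lemma A.1.** $\epsilon_{\rm stab}\le\Phi(L)$ *and* $|\epsilon_{\rm gen}|\le\Phi(\min\{L,\Delta\})$.

*Proof.* The first claim holds because $f_e$ is $L$-Lipschitz with values in $[0,1]$.

For the second, choose $i$ uniformly, form $S'$ by replacing $z_i$ with $z'$, and set $g=\frac12\big(f_e(\cdot;z_i)-f_e(\cdot;z')\big)$. Exchanging $z_i$ and $z'$ preserves the joint law, swaps the two runs, and negates $g$. Hence

$$
\epsilon_{\rm gen}=2\,\mathbb E\,g(w_T)=\mathbb E\big[g(w_T)-g(w'_T)\big].
$$

We have $|g|\le\frac12$. Also $\|\nabla g\|\le\min\{L,\Delta\}$, because both end-task gradients have norm at most $L$ and lie within $\Delta$ of the same auxiliary gradient. The claim follows. ∎

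### A.3 Proof of Theorem 3.1

A union bound gives $\Pr(\tau\le t)\le\min\{1,pt\}\le(pt)^\theta$. The runs agree before $\tau$, and step $t$ moves each of them by at most $cL/t$. Thus $\delta_T\le\sum_{t\le T}\frac{2cL}{t}\mathbf 1[\tau\le t]$. Using each entry of the minimum in $\Phi$ in turn,

$$
\Phi(M)\le\Pr(\tau\le T)\le(pT)^\theta,
\qquad
\Phi(M)\le M\sum_{t=1}^T\frac{2cL}{t}(pt)^\theta\le\frac{2cLM}{\theta}(pT)^\theta .
$$

The last step is $\sum_{t\le T}t^{\theta-1}\le\int_0^Tx^{\theta-1}dx$. The geometric mean of these two bounds, with weights $\theta$ and $1-\theta$, is

$$
\Phi(M)\le(2cLM/\theta)^{1-\theta}(pT)^\theta .
$$

Apply Lemma A.1. ∎

### A.4 Stability with Explicit Constants

**Theorem A.2 (Stability under dynamic sampling).** *Suppose that the losses are also $\beta_e$- and $\beta_a$-smooth. Let $(\bar\beta,\mu)$ be either of the pairs*

$$
(\lambda^*\beta^*,\;1-\lambda^*),\qquad(\lambda_e\beta_e+\lambda_a\beta_a,\;0),
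$$

*and suppose $q=c\bar\beta>0$. Then*

$$
\epsilon_{\rm stab}\le\Big(1+\frac1q\Big)\big(2cL^2(p+\mu)\big)^{\frac1{1+q}}\,(pT)^{\frac q{1+q}}. \tag{3}
$$

*The same bound holds for $|\epsilon_{\rm gen}|$ with $L\min\{L,\Delta\}$ in place of $L^2$.*

*Proof.* Call a step that is not a hit *smooth* if its task is one of those appearing in $\bar\beta$, and *rough* otherwise. A step is rough with probability at most $\mu$. Let $b_t$ be the smoothness constant of the drawn task if step $t$ is smooth, and $0$ otherwise. The $b_t$ are independent, and $c\,\mathbb Eb_t\le q$.

A smooth step multiplies the distance by at most $1+cb_t/t$. Any other step adds at most $2cL/t$. So $\delta_T$ is at most the sum, over hits and rough steps $k\ge\tau$, of

$$
Y_k=\frac{2cL}{k}\prod_{j=k+1}^T\Big(1+\frac{cb_j}{j}\Big),
\qquad\text{where}\quad
\mathbb EY_k\le\frac{2cL}{k}\exp\Big(\sum_{j=k+1}^T\frac qj\Big)\le\frac{2cL\,T^q}{k^{1+q}}=:y_k .
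$$

Charge each such step to the latest hit at or before it. With $H_t$ the indicator of a hit at time $t$, this gives $\delta_T\le\sum_tH_tZ_t$, where

$$
Z_t=Y_t+\sum_{k=t+1}^T\mathbf 1[\text{step $k$ is rough, and no hit lies strictly between $t$ and $k$}]\;Y_k .
$$

(For the second pair there are no rough steps, and $Z_t=Y_t$.) The indicator depends on draws $t+1,\dots,k$, while $Y_k$ depends on later draws. Since $y_k\le y_t$,

$$
\mathbb EZ_t\le y_t\Big(1+\mu\sum_{n\ge0}(1-p)^n\Big)=\Big(1+\frac\mu p\Big)y_t .
$$

Now cap each charge separately:

$$
\min\{1,M\delta_T\}\le\sum_tH_t\min\{1,MZ_t\}.
$$

The variable $Z_t$ depends only on draws after $t$, so it is independent of $H_t$. With $B=2cLM(1+\mu/p)T^q$, taking expectations gives

$$
\Phi(M)\le p\sum_{t=1}^T\min\Big\{1,\frac{B}{t^{1+q}}\Big\}\le p\int_0^\infty\min\Big\{1,\frac{B}{x^{1+q}}\Big\}dx=p\Big(1+\frac1q\Big)B^{\frac1{1+q}} .
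$$

Since $pB^{\frac1{1+q}}=\big(2cLM(p+\mu)\big)^{\frac1{1+q}}(pT)^{\frac q{1+q}}$, Lemma A.1 finishes the proof. ∎

## B Discussion of the Bounds

### B.1 How Does Theorem A.2 Compare with the Original?

Theorem E.5 of Dery et al. states that

$$
\epsilon_{\rm stab}\le\Big(1+\frac1{c\bar\beta}\Big)\Big(\frac{2\gamma L^2c}{N'-\gamma}+\rho Lc\Big)^{\frac1{1+c\bar\beta}}\Big(\frac{\gamma T}{N'}\Big)^{\frac{c\bar\beta}{1+c\bar\beta}}
$$

for the same two choices of $\bar\beta$, with $\rho=\mu(\Delta+2L)$ in each case. This follows from (3), because

$$
2cL^2p\le\frac{2\gamma L^2c}{N'-\gamma}\qquad\text{and}\qquad 2cL^2\mu\le\rho Lc .
$$

So both cases hold in full. The term in $\Delta$ can be deleted from the stability bound, and the step sizes need not be monotone. Taking $\lambda_e=1$ in the second pair also recovers Theorem 3.12 of Hardt et al. (2016) for sampling with replacement.

### B.2 Why Is Similarity Measured per Example?

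If $\Delta$ compared only population gradients, (1) would be false for small $\Delta$. Give both tasks the loss $\frac12(1+z\sin w)$, with $z$ uniform on $\{-1,1\}$. Both population gradients vanish, so this reading allows $\Delta=0$. Yet one step of size $1$ from $w_0=0$, on the drawn example $\zeta$, gives $w_1=-\zeta/2$ and

$$
\epsilon_{\rm gen}=-\tfrac12\sin(\tfrac12)\;\mathbb E\Big[\frac{\zeta}{N_e}\sum_iz_i\Big]=-\tfrac p2\sin(\tfrac12)\ne0 .
$$

For $\Delta\ge L$ the reading does not matter. The bound $|\epsilon_{\rm gen}|\le\Phi(L)$ in Lemma A.1 uses no similarity assumption, so (2) holds in that range without one.
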